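\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LCB}{\mathrm{LCB}}

\title{Safely Learning Controlled Diffusions Without Smoothness:\\ The Exact Cost of Crossing Unsafe Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of an unknown controlled diffusion can be learned when every control that is run must be safe. Existing guarantees typically need a known bound on the smoothness of the system, and cover the controls that can be reached by local expansion from an initial safe control. We show that both limitations disappear when the control acts in directions that carry noise. For merely measurable coefficients, in any state dimension, one method certifies every control with safety margin $\eta$, in every connected component of the safe set, from $\eta^{-2-o(1)}$ runs of safe controls. We then determine the cost of the unsafe gaps between components. As the noise level $\sigma$ tends to zero, the minimax number of trajectories needed to certify a given component is $\exp((\beta+o(1))/\sigma^2)$, where $\beta$ is obtained from the geometry of the safe set through an obstacle problem for plurisubharmonic functions. Our method attains this exponent without knowing the geometry. We solve the obstacle problem in closed form for balls. For a gap of width $\Delta$ next to a large ball, $\beta$ tends to $\pi^2\Delta^2/4$.
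\end{abstract}

\section{Introduction}

We consider a learner that must identify a controlled stochastic system while running only controls whose failure probability is below a prescribed level. Suppose that a drone knows one safe way to pass to the left of a building in turbulent wind. Passing to the right may also be safe, but the controls in between fly into the building. Can the drone certify the second route by experimenting only near the first? How many flights does this take, and what must it know about the wind beforehand?

Brogat-Motte, Rudi and Bonalli \cite{BRB} formulated safe learning for controlled stochastic differential equations (SDEs). Their method grows a certified set of controls by kernel regression. It assumes Sobolev regularity of the state density and needs known bounds on the norms of the safety and reset functions. They leave open which controls end up certified and whether the norm bounds can be avoided. They also note that exploration may stall inside the connected component of the initial control.

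We answer both open questions for systems in which the control acts through noisy directions. For these systems, the probability of \emph{any} event, as a function of the control parameter, is a Gaussian convolution of a bounded function. This gives confidence bounds that need no smoothness assumption. It also makes safe experiments informative about controls on the far side of an unsafe gap. Our main theorem says exactly how informative they are.

\paragraph{Outline of contributions.}
\begin{itemize}
\item \textbf{Complete safe learning without smoothness.} We give a method that certifies all controls with margin $\eta$ from $\eta^{-2-o(1)}$ trajectories (Theorem~\ref{th:main}). Safety refers to the whole path. The method also predicts the behavior of the unsafe controls, which it never runs. The bounds depend neither on the state dimension nor on the size or regularity of the uncontrolled drift.
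\item \textbf{The exact cost of unsafe gaps.} For safe sets with finitely many components of general shape, we find the exact exponent of the minimax cost of certifying each component at small noise (Theorem~\ref{th:gap}). This characterizes what can be certified with a given budget. For balls we compute the exponent in terms of elliptic integrals (Theorem~\ref{th:ball}).
\item \textbf{Unknown noise level and nonlinear drifts.} With a known actuator and continuous observation, no quantitative prior knowledge is needed (Theorem~\ref{th:free}). With fast switching, an arbitrary feedback law can be evaluated safely under a drift that is nonlinear in the control (Theorem~\ref{th:switch}).
\end{itemize}

\section{Background}

\paragraph{Controlled SDE.} The state $X(t)\in\R^n$, $t\in[0,T]$, follows
\begin{equation}\label{eq:sde}
dX(t)=b\bigl(t,X(t),u(t,X(t))\bigr)\,dt+a(t,X(t))\,dW(t),\qquad X(0)\sim p_0 .
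\end{equation}
The Borel coefficients $b,a$ and the law $p_0$ are unknown, and $a$ may be degenerate. For each control considered, we take \eqref{eq:sde} to have a weak solution that is unique in law. The feedback controls $u_\theta$ are indexed by a compact convex set $D\subset\R^m$ with nonempty interior, scaled to have diameter at most $1$. We write $P_\theta$ for the law of the path under $u_\theta$, and $P_\theta F$ for the mean of a path functional $F$.

\begin{example}[Second-order system]\label{ex}
Let $dX=V\,dt$ and $dV=(f(X,V)+u_\theta)\,dt+a(X)\,dW$, with a scalar noise amplitude $a>0$ and controls $u_\theta=\bar u+\Psi\theta$ for known features $\Psi(t,X,V)$. The case $f=0$ is the running example of \cite{BRB}.
\end{example}

\paragraph{Safe control.} Borel functions $g,h$ define a safe region $\{g\ge0\}$ and a region $\{h\ge0\}$ from which the system can be reset. The safety and reset levels are
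\[
s(\theta)\triangleq P_\theta\bigl(g(X(t))\ge0\text{ for all }t\in[0,T]\bigr),\qquad r(\theta)\triangleq P_\theta\bigl(h(X(T))\ge0\bigr).
\]
A lower bound on $s$ implies the time-by-time constraint used in \cite{BRB}. Given $\varepsilon,\xi\in(0,1)$, the \emph{margin} of a control is
\[
\mu(\theta)\triangleq\min\{s(\theta)-(1-\varepsilon),\ r(\theta)-(1-\xi)\},
\]
and we call $\theta$ \emph{safe} if $\mu(\theta)\ge0$.

\paragraph{Learning problem.} A learner chooses controls sequentially, possibly at random, and receives a fresh trajectory for each choice. It then outputs a certified set $\Gamma\subset D$. It is \emph{$\delta$-safe} if, on every system satisfying the assumptions of Section~\ref{sec:ass}, with probability at least $1-\delta$ all controls that it runs or certifies are safe.

Densities need not exist here, so we measure accuracy on a countable class $\cF$ of $[0,1]$-valued path functionals with VC-subgraph dimension $d$. The class contains the indicators of the safety and reset events. It may also contain costs, and the indicators that define the joint distribution function of the state at finitely many times. Our method observes only the values of these functionals. Our lower bound allows the learner to observe the whole path.

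\subsection{Related work}

Safe exploration by confidence bounds goes back to SafeOpt \cite{Sui}. Model-based methods \cite{Prajapat,Vignola} assume a known bound on a reproducing kernel Hilbert space norm. Fiedler et al.\ \cite{Fiedler} identify such bounds as a central obstacle in practice and use a known Lipschitz constant instead. Other works estimate the norm under additional hypotheses \cite{Tokmak,Wenzel}. The exploration guarantee of \cite{Prajapat} is restricted to a connected set of policies. GoSafeOpt \cite{GoSafe} reaches disconnected regions by interrupting experiments with backup policies, using known regularity bounds. Passive estimation of smooth controlled SDEs is studied in \cite{BBR}. We know of no earlier result giving the minimax cost of crossing an unsafe gap.

Several of our tools have precedents. Randomized smoothing \cite{Cohen} derives local certificates from Gaussian noise, and \cite{Mohapatra} enlarges them using derivatives. Adaptive versions \cite{Kumar,Smith} compare two adaptively shifted Gaussian processes with a single Gaussian shift. Lemma~\ref{lem:rep} is a continuous-time form of this idea for a whole family of controls. Our estimator follows the optimal recovery principle \cite{Donoho}, and we count its queries by the determinant argument of \cite{Srinivas}. Extrapolation with the Gaussian kernel \cite{Yarotsky} and stable analytic continuation \cite{DT,BDM} are well studied. The work \cite{BDM} uses weighted potential theory, in a different observation model. We pass from plurisubharmonic to entire functions by the method of H\"ormander and Demailly \cite{Hormander,Demailly}. Stopping a change-of-measure argument before the first risky action also appears in \cite{Saligrama}. Fast switching is the classical way to realize relaxed controls \cite{EKNJ}.

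\section{Assumptions}\label{sec:ass}

\begin{assumption}[Initial safe control]\label{as:seed}
A control $\theta_0\in D$ with $\mu(\theta_0)>0$ is given.
\end{assumption}

The method does not need to know the value of this margin.

\begin{assumption}[The noise covers the control]\label{as:noise}
There is a Borel matrix field $G$, which may be unknown, such that
\begin{equation}\label{eq:match}
b(t,x,u_\theta(t,x))=b(t,x,u_{\theta_0}(t,x))+a(t,x)G(t,x)(\theta-\theta_0).
\end{equation}
For a known $\sigma\in(0,1]$, every continuous path satisfies $J(X)\triangleq\int_0^T\|G(t,X(t))\|_{\mathrm{op}}^2\,dt\le\sigma^{-2}$.
\end{assumption}

We call $\sigma$ the noise level. It is a lower bound on the ratio of noise to actuation. In Example~\ref{ex}, if $a\ge a_{\min}>0$, any $\sigma\le a_{\min}/(\sqrt T\sup\|\Psi\|_{\mathrm{op}})$ will do, whatever the force $f$. Assumption~\ref{as:noise} and the Sobolev assumption of \cite{BRB} are not nested. Ours allows discontinuous coefficients and singular laws, while theirs allows the diffusion coefficient to depend on the control. Section~\ref{sec:ext} removes the knowledge of $\sigma$ and, separately, the affine dependence on $\theta$.

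\section{Proposed method}\label{sec:method}

Like the method of \cite{BRB}, ours alternates between estimation and sampling the most uncertain certified control. We replace the kernel regression. Let $\gamma$ be the density of $N(0,\sigma^2I_m)$ and let $\gamma_\theta\triangleq\gamma(\cdot-\theta)$. Lemma~\ref{lem:rep} shows that an approximate identity $\gamma_\theta\approx\sum_i\alpha_i\gamma_{\theta_i}$ between known Gaussians implies the same identity $P_\theta\approx\sum_i\alpha_iP_{\theta_i}$ between the unknown path laws.

\subsection{Initialization}

Fix $\eta,\delta\in(0,1/2)$. Let $L$ be the least positive integer with $L\ge\lceil\log_2(8L/\eta^2)\rceil^{m+1}+2$, so that $L=O(\log^{m+1}(1/\eta))$. With a large enough absolute constant $c_0$, set
\[
\tau\triangleq\frac{\eta}{\sqrt{2L}},\qquad \bar N\triangleq L\,(3/\sigma)^m,\qquad Q\triangleq\bigl\lceil c_0\tau^{-2}\bigl(d+\log(\bar N/\delta)\bigr)\bigr\rceil .
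\]
The first control is $\theta_1=\theta_0$.

\subsection{System estimation}

At iteration $N$, run $\theta_N$ a total of $Q$ times. Let $\hat P_N$ be the empirical law of these trajectories, and let $\hat s_N,\hat r_N$ be the empirical safety and reset frequencies. For $\alpha\in\R^N$, define
\[
e_N(\theta,\alpha)\triangleq\tau\|\alpha\|_1+\Bigl\|\gamma_\theta-\sum_{i=1}^N\alpha_i\gamma_{\theta_i}\Bigr\|_{L^1(\R^m)},\qquad w_N(\theta)\triangleq\min_\alpha e_N(\theta,\alpha).
\]
The uncertainty at $\theta$ is $w_N(\theta)$. The estimate of $P_\theta$ is the signed measure $\tilde P_\theta\triangleq\sum_i\alpha_i\hat P_i$, where $\alpha$ solves this convex problem.

\subsection{Safe sampling}

\paragraph{Feasibility criteria.} Let $\LCB^s_N(\theta)\triangleq\sup_\alpha\{\sum_i\alpha_i\hat s_i-e_N(\theta,\alpha)\}$, and define $\LCB_N^r$ likewise. The certified set is
\[
\Gamma_N\triangleq\{\theta_0\}\cup\{\theta\in D:\ \LCB^s_N(\theta)\ge1-\varepsilon,\ \LCB^r_N(\theta)\ge1-\xi\}.
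\]

\paragraph{Sampling and stopping rules.} If $w_N\le\eta$ on $\Gamma_N$, stop and output $\Gamma=\Gamma_N$. Otherwise choose any $\theta_{N+1}\in\Gamma_N$ with $w_N(\theta_{N+1})>\eta$, for instance a maximizer.

\section{Safety and estimation guarantees without smoothness}

All proofs are in Appendix~\ref{app}.

\begin{theorem}[Safely learning the whole safe set]\label{th:main}
Under Assumptions~\ref{as:seed} and~\ref{as:noise}, the method stops after at most
\[
c_1\,\sigma^{-m}\,\eta^{-2}\log^{2m+2}(1/\eta)\,\Bigl(d+\log\frac1{\sigma\eta\delta}\Bigr)
\]
trajectories, where $c_1$ depends only on $m$. With probability at least $1-\delta$, the following hold.
\begin{itemize}
\item \textbf{(Safety)} Every control that is run, and every control in $\Gamma$, is safe.
\item \textbf{(Estimation)} $|\tilde P_\theta F-P_\theta F|\le\eta$ for all $\theta\in\Gamma$ and $F\in\cF$.
\item \textbf{(Exploration)} $\Gamma$ contains each connected component of $\{\mu\ge3\eta\}$ that it meets.
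\item \textbf{(Completeness)} Let $\eta\le\eta_0$ and $\eta'\triangleq\eta^{1-c_2/\log\log(1/\eta)}$. Then $\Gamma\supset\{\mu\ge2\eta'\}$, and $|\tilde P_\theta F-P_\theta F|\le\eta'$ for all $\theta\in D$ and $F\in\cF$.
\end{itemize}
The constants $\eta_0,c_2>0$ depend only on $D$, $\sigma$ and a lower bound on $\mu(\theta_0)$.
\end{theorem}

The exponent $2$ cannot be improved, since it is already needed to estimate a single probability. For comparison, the trajectory count provided by \cite{BRB} is of order $\eta^{-12}$ in the regularity regime they illustrate, and approaches $\eta^{-4}$ as the smoothness grows.

Within a connected component, the cost is polynomial in $1/\sigma$. The cost of reaching the other components is hidden in $\eta_0$ and $c_2$. We now determine it.

\section{The exact cost of crossing unsafe gaps}

Let $S=S_0\cup\dots\cup S_\ell\subset D$ be a union of disjoint compact connected sets, called \emph{islands}, with $\theta_0\in S_0$. We require each island to be a union, possibly infinite, of nondegenerate closed parallelepipeds. Convex bodies and closures of Lipschitz domains qualify. Fix $0<\mu_0<\min(\varepsilon,\xi)$ and $\delta\in(0,1/2)$.

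For $j\ge1$, let $\cN_j(\sigma)$ be the least number of trajectories with which some $\delta$-safe learner achieves the following: on every system that satisfies Assumption~\ref{as:noise} and has $\mu\ge\mu_0$ on $S$, it outputs $\Gamma\supset S_j$ with probability at least $1-\delta$. The learner may know $S$ and observe entire paths.

For a compact set $A\subset\R^m$ and $\theta\in\R^m\setminus A$, define the \emph{crossing cost}
\begin{equation}\label{eq:I}
I_A(\theta)\triangleq\sup\left\{\beta:\ \begin{array}{l}\text{there is a plurisubharmonic }v\text{ on }\C^m\text{ with }v(\theta)=0,\\[2pt] v(z)\le\frac12|\mathrm{Im}\,z|^2\text{ on }\C^m,\text{ and }v\le-\beta/2\text{ on }A\end{array}\right\}.
\end{equation}
It decreases as $A$ grows and scales quadratically under dilations. The choice $v(z)=-\frac12\mathrm{Re}\sum_i(z_i-\theta_i)^2$ gives $I_A(\theta)\ge\mathrm{dist}(\theta,A)^2$. By Theorem~\ref{th:ball}, the cost is finite whenever $A$ contains a ball.

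\begin{theorem}[Exact exponent]\label{th:gap}
Let $A$ range over the unions of islands that contain $S_0$ but not $S_j$. Then
\[
\lim_{\sigma\to0}\sigma^2\log\cN_j(\sigma)=\beta_j\triangleq\max_A\ \inf_{\theta\in S\setminus A}I_A(\theta).
\]
The method of Section~\ref{sec:method} attains this exponent without knowing $S$ or $\mu_0$. Fix $\beta>0$ and run it with $\eta=e^{-\beta/(2\sigma^2)}$. It uses at most $e^{(\beta+o(1))/\sigma^2}$ trajectories and, for small $\sigma$, with probability at least $1-\delta$ certifies all islands with $\beta_j<\beta$.
\end{theorem}

Thus a budget $e^{\beta/\sigma^2}$ suffices for the islands with $\beta_j<\beta$, and no safe learner can guarantee an island with $\beta_j>\beta$. The formula describes a growth process. The islands already certified act together, and a new island is acquired as soon as one of its points has crossing cost below $\beta$.

\begin{theorem}[Crossing cost from a ball]\label{th:ball}
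Let $A\subset\R^m$ be a closed ball of radius $R_0>0$, and let $\theta$ be at distance $R>R_0$ from its center. Let $K,E$ be the complete elliptic integrals of modulus $k$, and let $K',E'$ be those of modulus $\sqrt{1-k^2}$. Choose $k\in(0,1)$ with $R_0/R=(K-E)/(kK)$. Then, in every dimension,
\[
I_A(\theta)=\frac{\pi R}{2kK}\,\bigl(kRK'-R_0E'\bigr).
\]
In particular,
\[
I_A(\theta)=\Bigl(\frac{\pi^2}4+o(1)\Bigr)(R-R_0)^2\ \text{ as }\frac{R_0}R\to1,\qquad
I_A(\theta)=R^2\Bigl(\log\frac{2R}{R_0}-\frac12+o(1)\Bigr)\ \text{ as }\frac{R_0}R\to0 .
\]
\end{theorem}

The first limit is approached quickly. At $k=1/\sqrt2$ we have $R_0/R\approx0.38$ and $I_A(\theta)\approx2.50\,(R-R_0)^2$, while $\pi^2/4\approx2.47$.

\begin{remark}
The lower bound in Theorem~\ref{th:gap} uses fully observed Markov systems with large, rough drifts. It measures the cost of assuming nothing about the uncontrolled drift. A learner with further prior knowledge may do better.
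\end{remark}

\section{Unknown noise level and nonlinear drifts}\label{sec:ext}

Suppose that the actuator matrix $B=aG$ is known, as in Example~\ref{ex}. We may take $G=a^+B$, with $a^+$ the pseudoinverse, and then $G^\top G=B^\top(aa^\top)^+B$. The quadratic variation of a continuously observed path reveals $aa^\top$ along that path. Hence $J(X)$ is observable.

\begin{theorem}[No quantitative prior knowledge]\label{th:free}
Suppose that Assumption~\ref{as:seed} and \eqref{eq:match} hold, that uniqueness in law holds up to stopping times, and that $J(X)$ is observed and is finite $P_\theta$-almost surely for each $\theta$. There is a procedure with inputs $D,\theta_0,\varepsilon,\xi,\delta$ only that, with probability at least $1-\delta$, runs and certifies only safe controls, and certifies each $\theta$ with $\mu(\theta)>0$ after finitely many trajectories.
\end{theorem}

The next result needs no parameterization. Its hypothesis on the drift holds, for example, whenever $b$ is bounded and $aa^\top$ is uniformly elliptic, with known bounds.

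\begin{theorem}[Arbitrary feedback laws and nonlinear drifts]\label{th:switch}
Let $u^0$ be a feedback law with margin at least $\mu_0>0$, and let $u^1$ be any feedback law, safe or not. Suppose that $b(t,x,u^1(t,x))-b(t,x,u^0(t,x))=a(t,x)c(t,x)$ with $c$ Borel and $|c|\le\kappa$, where $\kappa$ and $\mu_0$ are known. There is a learner that runs only controls switching between $u^0$ and $u^1$ on a time grid, uses $\eta^{-2-o(1)}$ trajectories, and has the following guarantee. With probability at least $1-\delta$, every switching control that it runs is safe, and it estimates the means of all $F\in\cF$ under $u^1$ to within $\eta$. The $o(1)$ term depends only on $\kappa^2T$, $\mu_0$, $d$ and $\delta$.
\end{theorem}

The switching schedules are drawn at random, but the guarantee applies to each realized schedule.

\section{Conclusion}

When noise covers the control directions, it supplies the regularity that safe learning usually assumes. The whole safe set can then be learned at nearly the parametric rate, and the obstacle problem \eqref{eq:I} gives the exact exponential cost of its gaps. Our results concern the number of trajectories and do not bound computation time. They do not cover diffusion coefficients that depend on the control. It also remains open how the exponents $\beta_j$ change under a known Lipschitz bound on the drift.

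\appendix
\section{Proofs}\label{app}

\subsection{Notations}

For $z\in\C^m$ we write $z=x+iy$ and $z\cdot z=\sum_iz_i^2$. We abbreviate plurisubharmonic as psh. The closed $\rho$-neighborhood of $A$ in $\R^m$ is $A^\rho$. The constant $C$ may change from line to line. Let
\[
\cG_\sigma\triangleq\{\psi*\gamma:\ \psi:\R^m\to[-1,1]\text{ Borel}\},\qquad
\omega_\sigma(A,\theta,\eta)\triangleq\sup\{|f(\theta)|:\ f\in\cG_\sigma,\ |f|\le\eta\text{ on }A\}.
\]
Since $|\gamma(x+iy)|=\gamma(x)e^{|y|^2/(2\sigma^2)}$, every $f\in\cG_\sigma$ is entire and satisfies
\begin{equation}\label{eq:growth}
|f(z)|\le e^{|y|^2/(2\sigma^2)} .
\end{equation}
We use the bound $\|\gamma_\theta-\gamma_{\theta'}\|_{L^1}\le|\theta-\theta'|/\sigma$ and three standard results.
\begin{itemize}
\item[(F1)] For $Q$ independent samples from a law $P$, with probability at least $1-\delta$ the empirical law satisfies $\sup_{F\in\cF}|\hat PF-PF|^2\le c_0(d+\log(1/\delta))/Q$. This follows from \cite[Theorems 2.6.7 and 2.14.1]{VW} and the bounded differences inequality.
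\item[(F2)] If psh functions $v_j$ on $\C^m$ are locally uniformly bounded above, the upper semicontinuous regularization $(\limsup_jv_j)^*$ is psh or identically $-\infty$ \cite[Section 2.9]{Klimek}.
\item[(F3)] If $\phi$ is psh on $\C^m$ and $\vartheta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\vartheta|^2e^{-\phi}<\infty$, then $\bar\partial U=\vartheta$ has a solution with $\int|U|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\vartheta|^2e^{-\phi}$ \cite[Theorem 4.4.2]{Hormander}.
\end{itemize}

\subsection{Proofs organization}

\begin{enumerate}
\item \textbf{Guarantees for the method (Sections~\ref{a:conf}--\ref{a:main}).} We validate the confidence bounds, count the iterations, and prove Theorem~\ref{th:main}.
\item \textbf{Exact exponent (Sections~\ref{a:up} and~\ref{a:low}).} We show that accuracy $e^{-\beta/(2\sigma^2)}$ on $A$ determines the safety level where $I_A<\beta$, and leaves it undetermined where $I_A>\beta$.
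\item \textbf{Balls and extensions (Sections~\ref{a:ball} and~\ref{a:ext}).} We solve the obstacle problem by a conformal map, and then prove the results of Section~\ref{sec:ext}.
\end{enumerate}

\subsection{Proof of the validity of confidence intervals}\label{a:conf}

\begin{lemma}[Gaussian representation]\label{lem:rep}
Under Assumption~\ref{as:noise}, for every $[0,1]$-valued path functional $F$ there is a Borel function $\varphi_F:\R^m\to[0,1]$ such that $P_\theta F=(\varphi_F*\gamma)(\theta)$ for all $\theta\in D$.
\end{lemma}

\begin{proof}
Translate so that $\theta_0=0$, and take a weak solution $(X,W)$ for this control. Put $M=\int_0^TG^\top dW$ and $\Sigma=\int_0^TG^\top G\,dt\preceq\sigma^{-2}I$. By Novikov's criterion, $\Lambda_\theta=\exp(\theta\cdot M-\frac12\theta^\top\Sigma\theta)$ has mean one for every $\theta\in\R^m$. By Girsanov's theorem and uniqueness in law, $P_\theta F=\E[F(X)\Lambda_\theta]$ for $\theta\in D$.

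Let $Z'\sim N(0,I_m)$ be independent of $(X,W)$, and set $Z=\sigma^2\bigl(M+(\sigma^{-2}I-\Sigma)^{1/2}Z'\bigr)$. Integrating out $Z'$ gives
\[
\E\bigl[e^{\theta\cdot Z/\sigma^2-|\theta|^2/(2\sigma^2)}\,\big|\,X,W\bigr]=\Lambda_\theta .
\]
Taking expectations identifies the Laplace transform of $Z$, so $Z$ has density $\gamma$. Hence $P_\theta F=\E[F(X)\gamma_\theta(Z)/\gamma(Z)]=\int\varphi_F\gamma_\theta$, where $\varphi_F(Z)=\E[F(X)\mid Z]$.
\end{proof}

Let $\mathcal E$ be the event that $\sup_{F\in\cF}|\hat P_iF-P_{\theta_i}F|\le\tau$ at every iteration $i$. Each batch is drawn after its control is chosen, and Lemma~\ref{lem:count} below bounds the number of iterations by $\bar N$ on every run. By (F1) and a union bound, $\mathcal E$ has probability at least $1-\delta$.

\begin{lemma}[Confidence intervals]\label{lem:conf}
On $\mathcal E$, for all iterations $N$, all $\theta\in D$ and all $F\in\cF$,
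\[
|\tilde P_\theta F-P_\theta F|\le w_N(\theta),\qquad s(\theta)-2w_N(\theta)\le\LCB^s_N(\theta)\le s(\theta),
\]
and likewise for $r$. Both lower confidence bounds are $\sigma^{-1}$-Lipschitz.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rep}, for every $\alpha$,
\[
\Bigl|\sum_i\alpha_i\hat P_iF-P_\theta F\Bigr|\le\tau\|\alpha\|_1+\Bigl|\int\varphi_F\Bigl(\sum_i\alpha_i\gamma_{\theta_i}-\gamma_\theta\Bigr)\Bigr|\le e_N(\theta,\alpha).
\]
This gives $\LCB^s_N\le s$. Taking the minimizing $\alpha$ gives the other two inequalities. Finally, each $e_N(\cdot,\alpha)$ is $\sigma^{-1}$-Lipschitz.
\end{proof}

\subsection{Proof of the sample complexity}

\begin{lemma}[Number of iterations]\label{lem:count}
The method selects at most $\bar N$ controls.
\end{lemma}

\begin{proof}
The set $D$ is covered by at most $(3/\sigma)^m$ balls of radius $\sigma$. Suppose that one of them, with center $c$, contains $L$ selected controls. Write them in order of selection as $c+\sigma x_1,\dots,c+\sigma x_L$. The ratios $\ell_j=\gamma_{c+\sigma x_j}/\gamma_c$ have Gram matrix $H_{ij}=e^{x_i\cdot x_j}$ in $L^2(\gamma_c)$. Put $\lambda=L\tau^2=\eta^2/2$ and
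\[
q_j=\min_{\alpha\in\R^{j-1}}\Bigl\{\lambda\|\alpha\|_2^2+\Bigl\|\ell_j-\sum_{i<j}\alpha_i\ell_i\Bigr\|^2_{L^2(\gamma_c)}\Bigr\}.
\]
Each control had uncertainty greater than $\eta$ when it was selected (with the convention $w_0=1$). By Cauchy--Schwarz, $\eta^2<2q_j$, that is, $q_j>\lambda$. The Schur complement formula gives
\[
\det(I+H/\lambda)=\prod_{j=1}^L(1+q_j/\lambda)>2^L .
\]

Let $k=\lceil\log_2(4/\tau^2)\rceil=\lceil\log_2(8L/\eta^2)\rceil$. Split the exponential series as $H=H_1+H_2$, where $H_1$ collects the terms of degree less than $k$. Both matrices are positive semidefinite. The first has rank at most $k^m$ and eigenvalues at most $eL$. The second has trace at most $2L/k!\le4L/2^k\le\lambda$. Therefore
\[
\log\det(I+H/\lambda)\le k^m\log(1+e/\tau^2)+1\le k^{m+1}\log2+1 .
\]
It follows that $L<k^{m+1}+2$, contrary to the choice of $L$.
\end{proof}

\subsection{Proof of safe learning of the whole safe set}\label{a:main}

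\begin{lemma}[Structure of the output]\label{lem:out}
At termination, $w_N(\theta)\le\omega_\sigma(\Gamma,\theta,\eta)$ for all $\theta\in D$. On $\mathcal E$, the set $\Gamma$ contains each connected component of $\{\mu\ge3\eta\}$ that it meets.
\end{lemma}

\begin{proof}
Write the $L^1$ norm in $e_N$ as a maximum over the weak-$*$ compact unit ball of $L^\infty$. The minimax theorem gives
\[
w_N(\theta)=\max\{f(\theta):\ f\in\cG_\sigma,\ |f(\theta_i)|\le\tau\text{ for }i\le N\}.
\]
The feasible set is symmetric and does not depend on $\theta$. So every feasible $f$ satisfies $|f|\le w_N\le\eta$ on $\Gamma$, which proves the first claim.

On $\mathcal E$, let $\theta\in\Gamma$ have $\mu(\theta)\ge3\eta$. By Lemma~\ref{lem:conf}, both lower confidence bounds exceed their thresholds at $\theta$ by at least $\eta$. By continuity, $\Gamma$ contains a neighborhood of $\theta$ in $D$. Since $\Gamma$ is closed, $\Gamma\cap\{\mu\ge3\eta\}$ is both open and closed in $\{\mu\ge3\eta\}$.
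\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The method uses at most $\bar NQ$ trajectories, which is the stated bound. Lemmas~\ref{lem:conf} and~\ref{lem:out} give the first three guarantees on $\mathcal E$.

For completeness, let $\mu(\theta_0)\ge\mu_0$ and $\eta\le\mu_0/6$. The margin is $\sigma^{-1}$-Lipschitz by Lemma~\ref{lem:rep}. It is therefore at least $3\eta$ on the convex set $D\cap\{|\theta-\theta_0|\le\sigma\mu_0/2\}$. So $\Gamma$ contains this set, and hence a ball with some center $c$ and a radius $\rho\le1$ that depends only on $D,\sigma,\mu_0$.

Let $f\in\cG_\sigma$ satisfy $|f|\le\eta$ on $\Gamma$, and let $\theta\in D$. Restrict $f$ to a line through $c$ and $\theta$, parameterized by signed distance from $c$. The restriction is a one-dimensional Gaussian convolution of a function bounded by $1$. The $j$th Hermite polynomial has norm $\sqrt{j!}$ under the standard normal law, so the $j$th Taylor coefficient is at most $\sigma^{-j}/\sqrt{j!}$ in absolute value. Let $k$ be the least integer with $\sum_{j>k}\sigma^{-j}/\sqrt{j!}\le\eta$. For fixed $\sigma$, we have $k=O(\log(1/\eta)/\log\log(1/\eta))$.

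The Taylor polynomial of degree $k$ is bounded by $2\eta$ on $[-\rho,\rho]$. By Chebyshev's inequality for polynomials, it is bounded by $2\eta(2/\rho)^k$ on $[-1,1]$. Thus $w_N(\theta)\le3\eta(2/\rho)^k\le\eta'$ for suitable $c_2$ and $\eta_0$. Lemma~\ref{lem:conf} concludes the proof.
\end{proof}

\subsection{Proof of the upper bound on the exponent}\label{a:up}

\begin{lemma}[Continuation]\label{lem:cont}
Let $A$ be a union of islands, let $\theta\notin A$, and let $\beta>I_A(\theta)$. Then $\omega_\sigma(A,\theta,e^{-\beta/(2\sigma^2)})\to0$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
Otherwise there are $\sigma_j\to0$ and $f_j\in\cG_{\sigma_j}$ with $|f_j|\le e^{-\beta/(2\sigma_j^2)}$ on $A$ and $\inf_j|f_j(\theta)|>0$. By \eqref{eq:growth}, the psh functions $v_j=\sigma_j^2\log|f_j|$ satisfy $v_j\le|y|^2/2$ and $v_j(\theta)\to0$. By (F2), $v=(\limsup_jv_j)^*$ is psh, with $v\le|y|^2/2$ and $v(\theta)=0$. We show that $v\le-\beta/2$ on $A$, which contradicts $\beta>I_A(\theta)$.

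Take a parallelepiped contained in $A$, and use affine coordinates in which it is $[-1,1]^m$. Let $\mathfrak g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|$ be the Green function of $\C\setminus[-1,1]$. On the compact set where $\mathfrak g(z_l)\le1$ for all $l$, we have $v_j+\beta/2\le C$ with $C$ independent of $j$. Applying the maximum principle on $\{0<\mathfrak g<1\}$ in one variable at a time gives
\[
v_j(z)+\beta/2\le C\sum_{l=1}^m\mathfrak g(z_l)
\]
on that set. The right side is continuous, so the bound passes to $v$ in the interior. It vanishes on the parallelepiped, as required.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:gap}]
Let $\eta=e^{-\beta/(2\sigma^2)}$. Theorem~\ref{th:main} gives $\delta$-safety and the budget. Let $\beta_j<\beta$. For each of the finitely many sets $A$ in the definition of $\beta_j$, fix $\theta_A\in S\setminus A$ with $I_A(\theta_A)<\beta$. By Lemma~\ref{lem:cont}, for small $\sigma$ we have $3\eta\le\mu_0$ and $2\omega_\sigma(A,\theta_A,\eta)\le\mu_0$ for all these $A$.

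On $\mathcal E$, the set $\Gamma$ contains each island that it meets, including $S_0$. Let $A$ be the union of these islands, and suppose that it omits $S_j$. Lemma~\ref{lem:out} gives $2w_N(\theta_A)\le\mu_0$. By Lemma~\ref{lem:conf}, $\theta_A\in\Gamma$, a contradiction.
\end{proof}

\subsection{Proof of the lower bound on the exponent}\label{a:low}

We first turn a competitor in \eqref{eq:I} into an entire function. The function must meet its growth bound exactly at $\theta$, because we will raise it to a high power.

\begin{lemma}[Peak function]\label{lem:peak}
Let $A\subset\R^m$ be compact and let $I_A(0)>\beta>0$. There are $t>0$ and an entire function $\Pi$ with $\Pi(0)=1$, $|\Pi(z)|\le e^{t|y|^2/2}$ on $\C^m$, and $|\Pi|<e^{-t\beta/2}$ on $A$.
\end{lemma}

\begin{proof}
By \eqref{eq:I} and upper semicontinuity, there are a competitor $v$ and numbers $\beta_1>\beta$ and $\rho\in(0,1)$ such that $v<-\beta_1/2$ on the complex $3\rho$-neighborhood of $A$. Fix $\iota>0$ with $3\sqrt\iota<\rho$ and $\beta_1-4\iota^2>(1+4\sqrt\iota)\beta$. Convolve $v$ with a radial mollifier of radius $\iota$. The result $v_\iota$ is smooth and psh, and $v\le v_\iota\le(|y|^2+\iota^2)/2$.

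Let $\chi$ be a smooth function that equals $1$ near $0$ and has compact support in $\{v_\iota>-\iota^2\}$. For $\lambda>0$, apply (F3) with $\vartheta=\bar\partial\chi$ and $\phi=2\lambda v_\iota+2m\log|z|$. The solution $U$ is holomorphic near $0$, and $U(0)=0$ because $|z|^{-2m}$ is not integrable there. So $f=\chi-U$ is entire, $f(0)=1$, and
\[
\int|f|^2e^{-2\lambda v_\iota}(1+|z|^2)^{-m-2}\le Ce^{2\lambda\iota^2},
\]
with $C$ independent of $\lambda$. The mean value inequality on balls of radius $\iota$ yields
\[
|f(z)|\le C(1+|z|)^{m+2}\exp\Bigl(\lambda\iota^2+\lambda\sup_{|z'-z|\le\iota}v_\iota(z')\Bigr).
\]
For a large fixed $\lambda$ we obtain
\begin{align}
|f(z)|&\le\exp\bigl(\lambda(|y|^2/2+2\iota|z|+3\iota^2)\bigr)&&\text{on }\C^m,\label{eq:f1}\\
|f(z)|&\le\exp\bigl(-\lambda(\beta_1/2-2\iota^2)\bigr)&&\text{if }\mathrm{dist}(z,A)\le\rho.\label{eq:f2}
\end{align}

Let $\Phi(z)=|f(z)|\exp(-\lambda|y|^2/2-\lambda\sqrt\iota\,|z|^2)$. Then $\Phi(0)=1$. By \eqref{eq:f1}, $\Phi(z)<1$ for $|z|>3\sqrt\iota$. So $\Phi$ attains its maximum at some $z_0=x_0+iy_0$ with $|z_0|<\rho$. Put $t=\lambda(1+4\sqrt\iota)$ and $f_1(z)=f(z)e^{-\lambda\sqrt\iota\,z\cdot z}$, so that $|f_1|=\Phi\,e^{t|y|^2/2}$. Define
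\[
\Pi(z)=\frac{f_1(z+z_0)}{f_1(z_0)}\,e^{it\,y_0\cdot z}.
\qquad\text{Then}\qquad
|\Pi(z)|=\frac{\Phi(z+z_0)}{\Phi(z_0)}\,e^{t|y|^2/2}.
\]
This gives the first two properties. For $x\in A$ we have $|\Pi(x)|\le|f(x+z_0)|<e^{-t\beta/2}$, by \eqref{eq:f2} and the choice of $\iota$.
\end{proof}

\begin{lemma}[Hiding a region]\label{lem:hide}
Let $A,B\subset\R^m$ be disjoint compact sets with $I_A>\beta>0$ on $B$. There are $\rho>0$, a continuous $\chi:\R^m\to[0,1]$ equal to $1$ near $B$ and to $0$ on $A^\rho$, and real functions $\psi_\sigma$ such that, as $\sigma\to0$,
\[
\|\psi_\sigma-\chi\|_\infty\to0,\qquad\sup_{A^\rho}|\psi_\sigma*\gamma|=o\bigl(e^{-\beta/(2\sigma^2)}\bigr).
\]
\end{lemma}

\begin{proof}
By a finite partition of unity near $B$, it suffices to prove a local statement: each $\theta\in B$ admits an arbitrarily small $\rho>0$ such that the two limits can be achieved for every continuous $\chi$ supported within distance $\rho$ of $\theta$. Translate so that $\theta=0$, and take $t,\Pi$ from Lemma~\ref{lem:peak}. There is $\beta_2>\beta$ such that $|\Pi|^2\le e^{-t\beta_2}$ on $A^{2\rho}$ for all small $\rho$. Fix $\kappa>0$ with $\beta_2>(1+2\kappa)\beta$, and set
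\[
f(z)=\Pi(z)\,\overline{\Pi(\bar z)}\,e^{-\kappa t\,z\cdot z},\qquad k=\Bigl\lfloor\frac1{2t(1+2\kappa)\sigma^2}\Bigr\rfloor .
\]
The function $f$ is entire and satisfies $|f(z)|\le\exp\bigl((1+\kappa)t|y|^2-\kappa t|x|^2\bigr)$. On $\R^m$ it is nonnegative, with maximum $f(0)=1$. Hence $f(x)\ge1-C|x|^2$ near $0$, and $a_k\triangleq\int_{\R^m}f^k\ge k^{-m/2}/C$.

Let $Z,Z'$ be independent standard normal vectors, and define the real function
\[
\phi_\sigma(x)=a_k^{-1}\,\E f^k(x+i\sigma Z).
\]
Since $(1+\kappa)tk\sigma^2\le\frac{1+\kappa}{2(1+2\kappa)}<\frac12$, the expectation converges, and
\begin{equation}\label{eq:approx}
|\phi_\sigma(x)|\le Ck^{m/2}e^{-\kappa tk|x|^2}
\end{equation}
with $C$ independent of $\sigma$. The law of $Z'+iZ$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives
\[
(\phi_\sigma*\gamma)(x)=a_k^{-1}\,\E f^k\bigl(x+\sigma(Z'+iZ)\bigr)=f^k(x)/a_k .
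\]
In particular $\int\phi_\sigma=1$. With \eqref{eq:approx}, this makes $\phi_\sigma$ an approximate identity, so $\psi_\sigma=\chi*\phi_\sigma$ converges uniformly to $\chi$. On $A^\rho$,
\[
|\psi_\sigma*\gamma|=|\chi*f^k|/a_k\le Ck^{m/2}e^{-kt\beta_2}=o\bigl(e^{-\beta/(2\sigma^2)}\bigr).\qedhere
\]
\end{proof}

Next we realize any Gaussian convolution as the safety level of an SDE whose paths reveal almost nothing beyond success or failure.

\begin{lemma}[Reduction to one bit per trajectory]\label{lem:bit}
Fix $\sigma$, $\iota>0$, and a learner with a finite budget $\cN$. There is a randomized learner with the same budget that observes only one bit per run and has the following property. For every Borel $\varphi:\R^m\to[0,1]$ there is a random system such that:
\begin{enumerate}
\item every realization satisfies Assumption~\ref{as:noise}, with $s=\varphi*\gamma$ and $r\equiv1$;
\item the controls and output of the first learner on this system can be coupled to agree, with probability at least $1-\iota$, with those of the second learner given fresh $\mathrm{Bernoulli}(s(\theta))$ bits.
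\end{enumerate}
\end{lemma}

\begin{proof}
Rescale time so that $T=2$. The state is $(Y,V,U)\in\R\times\R^m\times\R$. The coordinate $Y$ is constant in time and uniform on $[0,1)$, while $V(0)=0$ and $U(0)=1$. Given Borel functions $\zeta,\upsilon$, let $u_\theta\equiv\theta$ and
\[
dV=\one_{\{t\le1\}}\bigl((\zeta(Y)+\theta)\,dt+\sigma\,dW\bigr),\qquad
dU=-2\,\one_{\{t>1\}}\one_{\{\upsilon(Y)>\varphi(V-\zeta(Y))\}}\,dt .
\]
This system has a unique strong solution and satisfies Assumption~\ref{as:noise}. Take $g=U$ and $h\equiv1$. With $Z=\theta+\sigma W(1)$, a run is safe exactly when $\upsilon(Y)\le\varphi(Z)$.

Divide $[0,1)$ into $M$ equal cells. On cell $i$, set $\zeta(y)=\zeta_i$ and $\upsilon(y)=My+\upsilon_i\bmod1$. The variables $\zeta_i\sim N(0,M^2I_m)$ and $\upsilon_i\sim\mathrm{Unif}[0,1)$ are independent and are drawn once. For every realization, $\upsilon(Y)$ is uniform, so $s=\varphi*\gamma$.

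Except with probability $\cN^2/M$, all runs start in different cells. In a new cell, $\zeta(Y)$ and $\upsilon(Y)$ are independent of each other, of $(Y,W)$, and of the past. The observed path is a fixed function of four objects: $Y$, the bridge $(W(t)-tW(1))_{t\le1}$, the endpoint $V(1)=\zeta(Y)+Z$, and the safety bit. Replacing the endpoint by $\zeta(Y)$ changes their joint law by at most $\E|Z|/M$ in total variation. After this replacement, the first three objects are independent of the bit, and their law involves neither $\theta$ nor $\varphi$. The second learner simulates them and feeds the resulting path to the first. The total coupling error is $O(\cN^2/M)$, which is below $\iota$ for large $M$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:gap}]
Let $0<\beta<\beta_j$, and let $A$ attain the maximum that defines $\beta_j$. Apply Lemma~\ref{lem:hide} with $B=S\setminus A$. Fix $0<p_-<1-\varepsilon$ and $1-\varepsilon+\mu_0<p_+<1$. Define
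\[
\varphi_-=p_-+(p_+-p_-)\one_{A^{\rho/2}},\qquad\varphi_+=\varphi_-+(p_+-p_-)\psi_\sigma,\qquad s_\pm=\varphi_\pm*\gamma .
\]
For small $\sigma$, both $\varphi_\pm$ take values in a fixed compact subinterval of $(0,1)$. Moreover:
\begin{itemize}
\item $s_+\ge1-\varepsilon+\mu_0$ on $S$;
\item $s_-(\theta_0)>1-\varepsilon$, while $s_-<1-\varepsilon$ outside $A^\rho$;
\item $|s_+-s_-|\le e^{-\beta/(2\sigma^2)}$ on $A^\rho$.
\end{itemize}

Take a learner that achieves $\cN_j(\sigma)$, and pass to the one-bit learner of Lemma~\ref{lem:bit} with $\iota=(1-2\delta)/4$. Consider the event that it runs or certifies a control outside $A^\rho$. Under $s_-$, this event has probability at most $\delta+\iota$, by $\delta$-safety. Under $s_+$, it has probability at least $1-\delta-\iota$, because $S_j$ is disjoint from $A^\rho$.

Stop the learner just before it receives its first bit from outside $A^\rho$. The event is determined by its internal randomness and the bits received until then. By the chain rule, the Kullback--Leibler divergence between the two laws of this record is at most $C\cN_j(\sigma)e^{-\beta/\sigma^2}$. By Pinsker's inequality, it is at least $(1-2\delta)^2/2$. Hence $\liminf_{\sigma\to0}\sigma^2\log\cN_j(\sigma)\ge\beta$. Let $\beta\uparrow\beta_j$.
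\end{proof}

\subsection{Proof of the crossing cost from a ball}\label{a:ball}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
\textbf{Reduction.} Center the ball at $0$ and put $\theta$ on the first axis. A competitor on $\C^m$ restricts to one on this complex line. A competitor on the line extends to $\C^m$ as a function of $z_1$. So we may take $m=1$, $A=[-R_0,R_0]$ and $\theta=R$. The ratio $(K-E)/(kK)$ increases continuously from $0$ to $1$. By scaling, assume that
\[
R=\tfrac2\pi kK,\qquad R_0=\tfrac2\pi(K-E).
\]
Then $R_0<kR$, since $K-E<k^2K$. We must show that $I_A(R)=\beta^*\triangleq kRK'-R_0E'$.

\textbf{A conformal map.} On the quadrant $\{\zeta=p-iq:\ p,q>0\}$, define
\[
z(\zeta)=\zeta\int_\zeta^\infty\frac{R_0t^2+kR}{t^2\sqrt{(t^2+k^2)(t^2+1)}}\,dt,
\]
where the root is positive on the positive axis. This map is continuous on the closed quadrant, with $z(0)=R$ and $z(\zeta)=R_0+O(\zeta^{-2})$ at infinity. It is real on the positive axis. Put
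\[
\lambda(t)=\frac{kR-R_0t^2}{t^2\sqrt{|(t^2-k^2)(1-t^2)|}} .
\]
The substitution $t\mapsto1/t$ gives $\int_1^\infty\lambda=R(K-E)/k-R_0K=0$. The integrals of $t^{-2},1,t^2$ against $dt/\sqrt{(t^2-k^2)(1-t^2)}$ over $[k,1]$ are $E'/k^2,K',E'$. Together with Legendre's relation $KE'+EK'-KK'=\pi/2$, this gives
\[
\int_k^1\lambda=RE'/k-R_0K'=1,\qquad\int_k^1t^2\lambda(t)\,dt=\beta^* .
\]
Following the root along the negative imaginary axis, we find
\[
z(-iq)=\begin{cases}
iq+q\int_q^k\lambda,&0<q\le k,\\[2pt]
iq\int_q^1\lambda,&k\le q\le1,\\[2pt]
-q\int_q^\infty\lambda,&q\ge1.
\end{cases}
\]
So the image of the boundary runs from $R_0$ to $R$ on the real axis, then along the arc $x=y\int_y^k\lambda>0$ to $ik$, then on the imaginary axis to $0$, and back to $R_0$ on the real axis. Off the axes, its winding number equals that of the boundary of
\[
\Omega_+=\Bigl\{x+iy:\ 0<y<k,\ 0<x<y\int_y^k\lambda\Bigr\}.
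\]
By the argument principle and the open mapping theorem, $z$ maps the quadrant conformally onto $\Omega_+$. By Carath\'eodory's theorem, it is a homeomorphism of the closures in the Riemann sphere.

\textbf{The competitor.} Regard $\zeta$ as a function of $z$, and define $v$ on $\overline{\Omega_+}$ by $v(R)=0$ and
\[
dv=\mathrm{Re}(\zeta\,dz)=p\,dx+q\,dy .
\]
It is harmonic inside. It is continuous at $R_0$ because $\zeta z'(\zeta)=O(\zeta^{-2})$. On the arc we have $p=0$ and $q=y$, so $v$ and its gradient agree there with those of $y^2/2$. The normal derivative vanishes on $(R_0,R)$ and on the imaginary segment. On $[0,R_0]$ the function $v$ is constant, since $p=0$. To find the constant, integrate by parts along the imaginary segment, where $y=q\int_q^1\lambda$:
\[
\frac{k^2}2-v(0)=\int_0^kq\,dy=\frac{k^2}2+\frac12\int_k^1q^2\lambda(q)\,dq .
\]
Thus $v=-\beta^*/2$ on $[0,R_0]$.

Reflect $v$ evenly in both axes, which defines it on a bounded domain $\Omega$, and set $v=y^2/2$ outside $\Omega$. Off $A$, the result is $C^1$ and has Laplacian $0$ or $1$ away from finitely many smooth arcs, so it is subharmonic there. It is nondecreasing in $|x|$ and in $|y|$. Hence $v\le y^2/2$ everywhere, and $v$ attains its minimum on $A$, which gives the sub-mean value inequality on $A$ as well. So $v$ is a competitor, and $I_A(R)\ge\beta^*$.

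\textbf{Optimality.} Suppose that a competitor $v'$ satisfies $v'\le-\beta/2$ on $A$ for some $\beta>\beta^*$. For $c>1$, let $v_c(z)=c^2v(z/c)$. By upper semicontinuity, $v'\le-c^2\beta^*/2=v_c$ on $cA$ when $c$ is close to $1$. Also $v'\le y^2/2=v_c$ on $\partial(c\Omega)$. The maximum principle in $c\Omega\setminus cA$ gives $v'(R)\le c^2v(R/c)$. The right side is negative because $p>0$ on $(R_0,R)$. This contradicts $v'(R)=0$.

\textbf{Limits.} As $k\to1$, we have $R-R_0\to2/\pi$ and $kR-R_0\to2/\pi$. Also $K'\to\pi/2$ and $R_0(K'-E')\to0$. So $\beta^*=(kR-R_0)K'+R_0(K'-E')\to1$, which gives the first limit. For the second, as $k\to0$, use $K=\pi/2+O(k^2)$, $R_0/R=k/2+O(k^3)$, $K'=\log(4/k)+o(1)$ and $E'\to1$.
\end{proof}

\subsection{Proof of the extensions}\label{a:ext}

\begin{proof}[Proof of Theorem~\ref{th:free}]
Fix $\sigma\in(0,1]$, and set $G$ to zero after the first time that $\int_0^t\|G\|_{\mathrm{op}}^2$ reaches $\sigma^{-2}$. The proof of Lemma~\ref{lem:rep} applies to the Girsanov transforms built from this stopped field. By uniqueness up to stopping times, they agree with $P_\theta$ on $\{J<\sigma^{-2}\}$. So the Gaussian representation holds for every functional of the form $F\one_{\{J<\sigma^{-2}\}}$. This representation is the only consequence of Assumption~\ref{as:noise} used in Theorem~\ref{th:main}.

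Let $\mu_\sigma$ be the margin computed from the safety and reset events intersected with $\{J<\sigma^{-2}\}$. Then $\mu_\sigma\uparrow\mu$ pointwise as $\sigma\downarrow0$. Enumerate the pairs $(\sigma,\eta)\in\{1/3,1/4,\dots\}^2$. For the $l$th pair, run the method on the two truncated events with confidence parameter $2^{-l}\delta$, and certify its output. Every run terminates. With probability at least $1-\delta$, the event $\mathcal E$ holds in all runs. Then every control other than $\theta_0$ that is run or certified has $\mu\ge\mu_\sigma\ge0$. If $\mu(\theta)>0$, then $\mu_\sigma(\theta)$ and $\mu_\sigma(\theta_0)$ are both positive for some $\sigma$ in the list. By completeness, $\theta$ is certified in a run with this $\sigma$ and small enough $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:switch}]
For $\theta\in D=[0,1]$, let $P_\theta$ be the Girsanov transform of the system under $u^0$ that adds the drift $\theta ac$. Then $P_0$ and $P_1$ are the laws under $u^0$ and $u^1$. The family satisfies Lemma~\ref{lem:rep} with $\sigma^{-2}=\max(1,\kappa^2T)$.

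Divide $[0,T]$ into $M$ equal intervals. For $e\in\{0,1\}^M$, let $P^e$ be the law under the control that uses $u^{e_j}$ on interval $j$. Draw the $e_j$ independently from $\mathrm{Bernoulli}(\theta)$. We claim that, uniformly in $\theta$ and in the $[0,1]$-valued functional $F$,
\begin{equation}\label{eq:chat}
\|\E_eP^e-P_\theta\|_{\mathrm{TV}}=O(M^{-1/2}),\qquad\E_e(P^eF-P_\theta F)^2=O(M^{-1/2}).
\end{equation}

Work under the measure that defines $P_\theta$, with its Brownian motion $W$. On interval $j$, for $i\in\{0,1\}$, let $\Lambda_j^i$ be the stochastic exponential of $\int(i-\theta)c\cdot dW$, started at $1$. Let $\Lambda_j=\theta\Lambda_j^1+(1-\theta)\Lambda_j^0$. The law $\E_eP^e$ is obtained by weighting with the product of the terminal values of the $\Lambda_j$. We have
\[
d\Lambda_j=\theta(1-\theta)(\Lambda_j^1-\Lambda_j^0)\,c\cdot dW .
\]
Conditionally on the past at the start of the interval, $\E(\Lambda_j^i-1)^2\le e^{\kappa^2T/M}-1$ throughout the interval. By It\^o's isometry, the terminal value of $\Lambda_j$ has conditional second moment $1+O(M^{-2})$. The product therefore has mean $1$ and variance $O(1/M)$, which proves the first bound in \eqref{eq:chat}. Now apply that bound to two independent copies of the system that share the schedule $e$. It gives $\E_e(P^eF)^2=(P_\theta F)^2+O(M^{-1/2})$, and the second bound follows by expanding the square.

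Run the method on $D$ with $\theta_0=0$, accuracy $\eta_1\le\mu_0/2$, confidence parameter $\delta/2$, and thresholds $\varepsilon-\eta_1$ and $\xi-\eta_1$. Whenever it requests a trajectory under $\theta$, run a fresh random schedule instead. Its budget $\cN$ does not depend on $M$. By \eqref{eq:chat}, this run can be coupled with an ideal run except with probability $O(\cN M^{-1/2})$. By Chebyshev's inequality, every realized schedule has safety and reset levels within $\eta_1$ of those of the requested $\theta$, except with probability $O(\cN\eta_1^{-2}M^{-1/2})$. Choose $M$ so that these two probabilities sum to at most $\delta/2$.

Theorem~\ref{th:main} now shows that, with probability at least $1-\delta$, all realized schedules are safe for the original thresholds and the error at $\theta=1$ is $\eta_1^{1-o(1)}$. Taking $\eta_1=\eta^{1+o(1)}$ completes the proof.
\end{proof}

\end{document}
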